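# The Sample Cost of Polarization in Fair Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction, a deployed model changes the population on which it is retrained. Jin, Xie, Liu and Zhang showed that penalizing squared group losses leads to a solution that is stable and fairer, called the Fair-PS solution. We determine how many samples any learner needs to find this solution to accuracy $\delta$ when there are $K$ groups. If deployment changes only the sizes of the groups, or only their data distributions, the answer is $\Theta(\delta^{-2}+\sqrt K/\delta)$. If it changes both, however slightly, the exponent of $K$ climbs through $\frac12,\frac23,\frac34,\dots$ as $\delta$ decreases, and we locate every step up to constant factors. When only the usual sensitivity condition limits the shifts, the answer is $\Theta(\delta^{-2}+K/(\delta\log K))$. The lower bounds hold for scalar mean estimation against learners that deploy arbitrary models. The upper bounds are dimension-free and use $O(\log(1/\delta))$ deployments.

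## 1 Introduction

Models for lending, hiring and recommendation affect who stays in a system and what data those people produce. **Performative prediction** (Perdomo et al. 2020) and its state-dependent extension (Brown, Hod, and Kalemaj 2022) describe this feedback by a transition map: deploying $\theta$ on a population $\mathcal D$ produces $\mathrm T(\theta;\mathcal D)$. Jin et al. (2024) observed that retraining under such feedback can polarize the population and leave groups with unequal losses. They proposed the **group-level fairness penalty**

$$
\mathcal L_{\sf fair}(\theta;\mathcal D)=\sum_{s=1}^K p_s\Big(\mathcal L(\theta;\mathcal D_s)+\rho\,\mathcal L(\theta;\mathcal D_s)^2\Big), \tag{1}
$$

where group $s$ has fraction $p_s$, distribution $\mathcal D_s$ and expected loss $\mathcal L(\theta;\mathcal D_s)$. Under weak feedback, repeated minimization of (1) converges to the **Fair-PS solution**, defined by

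$$
\theta^\star=\operatorname*{argmin}_\theta\mathcal L_{\sf fair}(\theta;\mathcal D^\star),\qquad \mathcal D^\star=\mathrm T(\theta^\star;\mathcal D^\star). \tag{2}
$$

Their empirical algorithm, Fair-RERM, is analyzed with roughly $\delta^{-m}$ samples per round for data of dimension $m$ (their App. B.3). That bound does not track $K$, which is large when groups are intersections of several attributes.

We ask how far this finite-sample guarantee can be improved by any algorithm. The answer depends on how the two shifts studied by Jin et al. combine: *retention*, which changes $p_s$, and *within-group shift*, which changes $\mathcal D_s$. For many groups, initially of equal size, we obtain the following orders.

| What deployment changes | Samples necessary and sufficient |
|---|---|
| Nothing, only $p_s$, or only $\mathcal D_s$ | $\sqrt K/\delta$ |
| Both, by small amounts, with $\delta_r\ll\delta\ll\delta_{r-1}$ and $r$ fixed | $K^{1-1/r}\delta^{-2/r}$ |
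| Both, limited only by sensitivity | $K/(\delta\log K)$ |

The thresholds $\delta_r$ are explicit. If both shifts have size $\eta$, then $\delta_r$ is of order $\eta^{r-1}$ for each fixed $r$. Without the penalty, $O(\delta^{-2})$ samples suffice in every row. Fair-RERM needs $\Omega(K/\delta)$ samples even when nothing changes.

The closest earlier results concern estimation from one fixed distribution. Kong and Valiant (2018) found accuracy-dependent exponents for explained variance in linear regression. Zeng et al. (2024) found analogues of the first and last rows for treatment effects with discrete covariates. We use the polynomial approximation and moment matching methods of this literature, particularly those of Wu and Yang (2016, 2019). A performative learner, however, can steer the population and combine samples from different deployments. This ability changes the answer: it makes retention alone harmless, and it moves the thresholds $\delta_r$. Our lower bounds hold against every use of it. App. A gives a fuller comparison.

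Section 2 states the assumptions and Section 3 the statistical problem. Section 4 shows why Fair-RERM is suboptimal and constructs better estimators. Section 5 gives the main theorems. All proofs are in App. B.

## 2 Preliminaries

**Populations and gradients.** Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\mathcal Z\subset\mathbb R^m$ be compact. A population is a law of $(S,Z)\in\{1,\dots,K\}\times\mathcal Z$. The Wasserstein distance $\mathcal W_1$ between populations uses the metric $\|z-z'\|+\mathbf 1\{s\ne s'\}$. For a loss $\ell$, write $L_s=\mathbb E_{\mathcal D_s}\ell(\theta;Z)$ and $g_s=\nabla_\theta L_s$. The gradient of (1) is

$$
F(\theta;\mathcal D)=\sum_s p_sg_s+2\rho\Psi,\qquad \Psi=\sum_s p_sL_sg_s. \tag{3}
$$

The re-weighting mechanism of Jin et al. uses weights proportional to $p_s(1+\rho L_s)$. Its fixed points are those of (2) with $\rho/2$ in place of $\rho$, so our main theorems cover it too.

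**Technical conditions.** Fix $\gamma\in(0,1]$, $M\ge2$, $\rho>0$ and $\epsilon>0$ such that

$$
\epsilon(1+B/\gamma)<1,\qquad B:=M+8\rho M^2 .
$$

This is the convergence condition of Jin et al., with $B$ as the smoothness constant. It implies $\epsilon<1/3$. Throughout, $c$, $C$ and the constants in asymptotic notation are positive and depend only on $(\gamma,M,\rho,\epsilon)$.

**Assumption 2.1.**

1. $\Theta$ and $\mathcal Z$ have diameter at most $M$.
2. $\ell$ is $\gamma$-strongly convex in $\theta$, with $0\le\ell\le M$ and $\|\nabla_\theta\ell\|\le M$. Both $\ell$ and $\nabla_\theta\ell$ are $M$-Lipschitz in each argument.
3. $\mathcal W_1(\mathrm T(\theta;\mathcal D),\mathrm T(\theta';\mathcal D'))\le\epsilon\|\theta-\theta'\|+\epsilon\mathcal W_1(\mathcal D,\mathcal D')$.
4. The system starts at rest with equal groups: $\mathcal D^{(0)}=\mathrm T(\theta^{(0)};\mathcal D^{(0)})$ and $p_s^{(0)}=1/K$.

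By the last condition, all polarization is caused by the learner's own deployments.

**Lemma 2.2 (Regularity).** *Under Assumption 2.1, $\mathcal L_{\sf fair}$ is $\gamma$-strongly convex, $F$ is $B$-Lipschitz in $\theta$ and in $\mathcal D$, and (2) has a unique solution.*

This follows the corresponding results of Jin et al. We include a proof to verify that $B$ does not depend on $K$.

## 3 Polarization as a statistical problem

**Problem formulation.** A learner knows $\ell$, $\Theta$, $\theta^{(0)}$ and the class of possible instances. It does not know $\mathcal D^{(0)}$ or $\mathrm T$. In round $t=0,1,\dots$ it draws any number of independent samples $(S,Z)\sim\mathcal D^{(t)}$. It then deploys any $\theta^{(t+1)}$, which produces $\mathcal D^{(t+1)}=\mathrm T(\theta^{(t+1)};\mathcal D^{(t)})$. It may randomize, keep all past data, and use any finite number of rounds. Conventional and delayed deployment schemas are special cases.

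**Definition 3.1 (Shift levels).** For $\eta,\zeta\in[0,\infty]$, the class $\mathcal C(\eta,\zeta)$ consists of the instances satisfying Assumption 2.1 in which every reachable population obeys

$$
|Kp_s-1|\le\eta\ \text{ for all }s,\qquad \mathcal W_1(\mathcal D_s,\mathcal D_s^{(0)})\le\zeta\ \text{ whenever }p_s>0 .
$$

Thus $\eta$ bounds participation disparity and $\zeta$ bounds within-group shift. Pure retention has $\zeta=0$, and strategic behavior with fixed group sizes has $\eta=0$.

**Definition 3.2 (Sample complexity).** $n^\star_{\eta,\zeta}(\delta)$ is the least $n$ such that some learner, using at most $n$ samples in total, outputs $\hat\theta$ with $\Pr(\|\hat\theta-\theta^\star\|\le\delta)\ge3/4$ on every instance in $\mathcal C(\eta,\zeta)$.

**Why the shifts interact.** Put $w_s=Kp_s$. Then

$$
\Psi=\frac1K\sum_s\frac{(w_sL_s)(w_sg_s)}{w_s}.
$$

Pairs of samples from the same group estimate the numerator, and such pairs appear after about $\sqrt K$ draws. The difficulty is the unknown denominator. Approximating $1/w_s$ by a polynomial of degree $r-2$ calls for $r$ samples from one group, which takes about $K^{1-1/r}$ draws. Alternatively, one can estimate $L_s$ from the initial population, where the denominator is known, and pay for the within-group shift.

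The best compromise is described by the Chebyshev polynomials $\mathrm{Ch}_t$ of the first kind. For $0<\eta<1$ define

$$
\tau_t(\eta)=\frac1{\mathrm{Ch}_t(1/\eta)},\qquad R_t(w)=\tau_t(\eta)\,\mathrm{Ch}_t\Big(\frac{1-w}{\eta}\Big).
$$

Then $R_t(0)=1$ and $(\eta/2)^t\le\tau_t(\eta)\le\eta^t$. The **accuracy thresholds** are

$$
\delta_1=1,\qquad \delta_2=\min\{\eta,\zeta\},\qquad \delta_r=\min\{1,\zeta/\eta\}^2\,\tau_{r-1}(\eta)\quad(r\ge3). \tag{4}
$$

For $\eta=0$ we set $R_t(w)=(1-w)^t$, $\tau_t=\mathbf 1\{t=0\}$, and $\delta_r=0$ for $r\ge2$.

## 4 Finding Fair-PS solutions from samples

### 4.1 Empirical retraining needs many samples per group

Fair-RERM minimizes (1) on the empirical population of the current round. A squared empirical group loss includes sampling noise, which the penalty treats as unfairness.

**Proposition 4.1 (Bias of Fair-RERM).** *Let $\delta\le c$ and $K\ge1/\delta$. There is an instance in $\mathcal C(0,0)$ on which, for every sample size $C\le n\le cK/\delta$, the empirical minimizer of (1) is farther than $\delta$ from $\theta^\star$ with probability at least $0.9$.*

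### 4.2 Debiased designs

We estimate the gradient (3) directly. Each estimator uses two independent batches of size $\mathrm{Poisson}(n)$: a *current* batch from $\mathcal D$ and an *initial* batch from $\mathcal D^{(0)}$. Samples from different groups are then independent. Let $N_s$ and $N_s^0$ be the counts of group $s$ in the two batches.

We estimate $\sum_sp_sg_s$ by $n^{-1}\sum_i\nabla\ell(\theta;Z_i)$ over the current batch. This is unbiased and has variance at most $M^2/n$. It remains to estimate $\Psi$.

**Design A: bounded shifts.** Fix $r\ge2$ and drop the group index. Let $L^0,g^0$ be the loss and gradient of the current $\theta$ on the group's initial distribution. Approximate $wLg$ by

$$
P=\begin{cases}
w(1-R_{r-1}(w))Lg, & \eta\le\zeta,\\
wL^0g, & \zeta<\eta,\ r=2,\\
w(1-R_{r-3}(w))Lg+wR_{r-3}(w)\,(L^0g+Lg^0-L^0g^0), & \zeta<\eta,\ r\ge3 .
\end{cases} \tag{5}
$$

Since $w$ divides $1-R_t(w)$, this is a polynomial of degree at most $r$ in the *current factors* $w,wL,wg$ and the *initial factors* $L^0,g^0$. Each factor is an integral of $1$, $\ell$ or $\nabla\ell$.

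To estimate a monomial of degree $j$, assign to each factor a distinct sample of the group from the appropriate batch, and multiply the integrands. Sum over all assignments and divide by $(n/K)^j$. Linearity gives an estimate of $P$, and $\hat\Psi$ is its average over the groups.

The other two designs use $U_s$, the average of $\ell(\theta;Z_i)\nabla\ell(\theta;Z_j)$ over ordered pairs of distinct current samples of group $s$. We set $U_s=0$ if $N_s\le1$.

**Design B: pure retention.** Let $\hat L_s^0$ be $K/n$ times the sum of the losses of the initial samples of group $s$. When $N_s=1$, let $Z_s$ be the group's only current sample. Set

$$
\hat\Psi=\frac1n\sum_s\Big(N_sU_s+\mathbf 1\{N_s=1\}\,\hat L_s^0\,\nabla\ell(\theta;Z_s)\Big). \tag{6}
$$

**Design C: unrestricted shifts.** Let $q=\lceil\frac12\log K\rceil$ and $H(y)=\frac2q\big(1-\mathrm{Ch}_q(1-\frac y{2q})\big)$. With $a(j)=H^{(j)}(0)$, set

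$$
\hat\Psi=\frac1n\sum_s\big(N_s-a(N_s)\big)U_s. \tag{7}
$$

**Comparison & discussion.** The first case of (5) is a categorical analogue of the estimators of Kong and Valiant (2018) and Robins et al. (2008). Design C adapts the support-size estimator of Wu and Yang (2019). Design B and the other two cases of (5) pair samples taken before and after deployment.

## 5 Theoretical analysis

> **Algorithm 1: Debiased fair gradient descent**
>
> **Input:** a design, a horizon $J$, and batch means $n_0,\dots,n_{J-1}$.
>
> 1. In round $0$, draw and store an independent initial batch for each round.
> 2. For $t=0,\dots,J-1$, draw a current batch from $\mathcal D^{(t)}$ and compute the estimate $\hat F_t$ of $F(\theta^{(t)};\mathcal D^{(t)})$. Deploy $\theta^{(t+1)}=\mathrm{Proj}_\Theta(\theta^{(t)}-\hat F_t/B)$.
> 3. Output $\theta^{(J)}$.

**Proposition 5.1 (Convergence).** *There are constants $c_1>0$ and $\kappa\in(0,1)$ with the following property. Let $\delta\le1/2$. Suppose that for each $\alpha\ge c_1\delta$, an estimator with expected sample size $n(\alpha)$ satisfies $\mathbb E\|\hat F-F\|\le c_1\delta+\alpha$ at every model and reachable population of $\mathcal C(\eta,\zeta)$. Then Algorithm 1 with $J=O(\log(1/\delta))$ gives*

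$$
n^\star_{\eta,\zeta}(\delta)\le8\sum_{j\ge0}n\big(c_1\delta\kappa^{-j/2}\big).
$$

The main theorem shows that Design A loses at most a factor $O(r)$ between consecutive thresholds.

**Theorem 5.2 (Bounded shifts).** *Let $0\le\eta\le\epsilon$, $\zeta\in[0,\infty]$ and $0<\delta\le1/2$. Let $r\ge2$ be an integer and $K\ge C^r/\delta^2$.*

*(i) If $\delta\le c\,\delta_{r-1}$, then $n^\star_{\eta,\zeta}(\delta)\ge c\,r\,K^{1-1/r}\delta^{-2/r}$.*

*(ii) If $\delta\ge C\delta_r$, then $n^\star_{\eta,\zeta}(\delta)\le C\,r^2K^{1-1/r}\delta^{-2/r}$.*

The constants do not depend on $r$, $\eta$ or $\zeta$. Since $\delta_r\le\eta\,\delta_{r-1}$, all the windows $[C\delta_r,c\,\delta_{r-1}]$ are nonempty when $\zeta>0$ and $\eta>0$ is small. For $0<\zeta\le\eta$, the first four steps are as follows.

| Accuracy | Samples |
|---|---|
| $\zeta\ll\delta\ll1$ | $K^{1/2}\delta^{-1}$ |
| $\zeta^2\ll\delta\ll\zeta$ | $K^{2/3}\delta^{-2/3}$ |
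| $\zeta^2\eta\ll\delta\ll\zeta^2$ | $K^{3/4}\delta^{-1/2}$ |
| $\zeta^2\eta^2\ll\delta\ll\zeta^2\eta$ | $K^{4/5}\delta^{-2/5}$ |

If either shift is absent, then $\delta_2=0$ and the first step never ends. For pure retention this remains true even if some groups disappear.

**Theorem 5.3 (Pure retention).** *For $\delta\le c$,*

$$
n^\star_{\infty,0}(\delta)=\Theta\big(\delta^{-2}+\sqrt K/\delta\big).
$$

Finally, we remove both restrictions.

**Theorem 5.4 (Unrestricted shifts).** *For $\delta\le c$ and $K\ge C$,*

$$
n^\star_{\infty,\infty}(\delta)=\Theta\Big(\frac1{\delta^2}+\frac K{\delta\log K}\Big).
$$

Theorem 5.4 holds for every fixed admissible $\epsilon>0$, however small. It shows that the data dimension can be removed from the finite-sample guarantee of Jin et al. It also shows that, under a sensitivity condition alone, every such guarantee for their two group-aware mechanisms must grow at least like $K/\log K$.

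## 6 Conclusions & limitations

Retention and within-group shift each leave the sample complexity of the Fair-PS solution at its static order. Together they raise it through infinitely many polynomial regimes, although exact retraining still converges linearly.

Theorem 5.2 leaves a factor $O(r)$ and does not resolve accuracies within a constant factor of a threshold. Designs A and B use equal initial group sizes, whereas Design C does not. The lower bounds concern learners that see the population through random samples. They do not apply if the learner can request members of a chosen group or is told the current group fractions. We treat $\rho$ as fixed and report no experiments.

## A Related works

**Performative prediction.** Mendler-Dünner et al. (2020) and Li and Wai (2022) analyze stochastic gradient methods for objectives that are linear in the population. Algorithm 1 is a routine variant of such methods. The objective (1) is nonlinear in the population, so a single sample gives no unbiased gradient. Anagnostides et al. (2026) and Farina and Perdomo (2026) prove lower bounds on computation and deployments outside the contractive regime. Ours count samples inside it.

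**Fairness with retention or many groups.** Hashimoto et al. (2018) showed that retraining can amplify disparity through retention. Monteiro Paes et al. (2023) show that order $\sqrt K$ samples are necessary and sufficient to test a relaxed fairness criterion for a fixed model under uniform group weights. The static case of our problem reflects the same collision phenomenon.

**Functional estimation.** The rate $K/\log K$ and the methods behind it go back to Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016, 2019). For average treatment effects with $K$ covariate values, Zeng et al. (2024) prove the error lower bound $n^{-1/2}+K/(n\log n)$, and Tan and Syrgkanis (2026) report a matching estimator. Zeng et al. also obtain error $n^{-1/2}+\sqrt K/n$ for a variance-weighted effect with known covariate law. Theorem 5.4 carries these techniques over to the Fair-PS solution.

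For explained variance in dimension $d$ with well-conditioned covariance, Kong and Valiant (2018) prove upper bounds and Gaussian lower bounds of the form $d^{1-1/\log(1/\delta)}$, with $\delta$-dependent prefactors. Their degree-$r$ estimator has the same variance scaling as Design A. Theorem 5.2 gives each individual exponent with matching dependence on $\delta$, identifies the two-parameter thresholds (4), and allows the learner to control the population.

## B Proofs for the theoretical results

We write $[x]$ for the point mass at $x$, and $\|\sigma\|$ for the total mass of $|\sigma|$. The variance of a random vector is $\mathbb E\|X-\mathbb EX\|^2$.

### B.1 Proof of Lemma 2.2

Each $L_s$ is nonnegative and convex, so $L_s^2$ is convex and (1) is $\gamma$-strongly convex. The product $L_sg_s$ is $2M^2$-Lipschitz in $\theta$, so $F$ is $B$-Lipschitz in $\theta$.

Now fix $\theta$ and move along $(1-v)\mathcal D+v\mathcal D'$, ignoring groups absent from both populations. The function $\Psi$ is continuous in $v\in[0,1]$. For $0<v<1$ its derivative is $\int\phi\,d(\mathcal D'-\mathcal D)$, where

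$$
\phi(s,z)=g_s\ell+L_s\nabla\ell-L_sg_s=\ell\nabla\ell-(\ell-L_s)(\nabla\ell-g_s).
$$

The first expression is $2M^2$-Lipschitz in $z$. The second changes by at most $4M^2$ when $s$ changes. Hence $\Psi$ is $4M^2$-Lipschitz in $\mathcal W_1$, and $F$ is $B$-Lipschitz.

By strong convexity, the minimizer of (1) is therefore $(B/\gamma)$-Lipschitz in $\mathcal D$. The contraction $\mathrm T(\theta;\cdot)$ has a unique fixed point, which is $\epsilon/(1-\epsilon)$-Lipschitz in $\theta$. The product of these constants is less than one, so Banach's theorem gives a unique solution of (2). ∎

### B.2 Proof of Proposition 5.1

Let $x_t=\|\theta^{(t)}-\theta^\star\|$, $y_t=\mathcal W_1(\mathcal D^{(t)},\mathcal D^\star)$ and $E_t=\|\hat F_t-F(\theta^{(t)};\mathcal D^{(t)})\|$. An exact projected gradient step on $\mathcal L_{\sf fair}(\cdot;\mathcal D^\star)$ fixes $\theta^\star$ and contracts by $1-\gamma/B$. Lemma 2.2 and sensitivity give

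$$
x_{t+1}\le(1-\gamma/B)x_t+y_t+E_t,\qquad y_{t+1}\le\epsilon(x_{t+1}+y_t).
$$

Choose $b$ with $\epsilon/(1-\epsilon)<b<\gamma/B$, and put $V_t=\max\{x_t,y_t/b\}$. Then $V_0\le C$ and

$$
V_{t+1}\le\kappa V_t+E_t,\qquad \kappa=\max\{1-\gamma/B+b,\ \epsilon(1+b)/b\}<1 .
$$

Use accuracy $\alpha=c_1\delta\kappa^{-(J-1-t)/2}$ in round $t$. No batch of that round has been used earlier, so the hypothesis applies conditionally on the past. Thus

$$
\mathbb Ex_J\le C\kappa^J+\frac{c_1\delta}{1-\kappa}+\frac{c_1\delta}{1-\sqrt\kappa}\le\frac\delta8
$$

for small $c_1$ and suitable $J=O(\log(1/\delta))$. Stop the learner if it would exceed eight times its expected sample size. Two applications of Markov's inequality bound the failure probability by $1/4$. ∎

### B.3 A lemma on Chebyshev polynomials

The following classical facts supply both the estimators and the hard instances.

**Lemma B.1.** *Let $0<\eta<1$, $I=[1-\eta,1+\eta]$ and $\tau_t=\tau_t(\eta)$.*

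*(a) $|R_t|\le\tau_t$ on $I$, and $\eta/2\le\tau_{t+1}/\tau_t\le\eta$.*

*(b) If $\eta\le1/2$, the absolute values of the coefficients of $R_t$ sum to at most $3^t$.*

*(c) There is a finitely supported signed measure $\omega_{t,\eta}$ on $I$ with $\|\omega_{t,\eta}\|=1$ and $\int Q\,d\omega_{t,\eta}=\tau_tQ(0)$ for all polynomials $Q$ of degree at most $t$.*

*Proof.* Part (a) follows from $|\mathrm{Ch}_t|\le1$ on $[-1,1]$ and $\mathrm{Ch}_t(\cosh y)=\cosh ty$. For (b), write $R_t(w)=\prod_i(1-w/v_i)$, where all roots $v_i$ lie in $I$.

For (c), take $\omega_{0,\eta}=[1]$. If $t\ge1$, choose $w_0<\dots<w_t$ in $I$ with $R_t(w_i)=(-1)^i\tau_t$, and let $l_i$ be the Lagrange basis at these points. The sign of $l_i(0)$ is $(-1)^i$, so $1=R_t(0)=\tau_t\sum_i|l_i(0)|$. Take $\omega_{t,\eta}=\tau_t\sum_il_i(0)[w_i]$. ∎

With our conventions, the bound $|R_t|\le\tau_t$, part (b), and part (c) for $t=0$ also hold when $\eta=0$.

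### B.4 Proofs of the upper bounds

**Proof of Theorem 5.2(ii).** We use Design A. In the three cases of (5), the difference $wLg-P$ equals

$$
wR_{r-1}(w)Lg,\qquad w(L-L^0)g,\qquad wR_{r-3}(w)(L-L^0)(g-g^0),
$$

respectively. We have $w\le2$, $|L-L^0|\le M\zeta$ and $\|g-g^0\|\le M\zeta$. In the third case, Lemma B.1(a) gives $\tau_{r-3}\le4\eta^{-2}\tau_{r-1}$. So in all cases

$$
\|wLg-P\|\le8M^2\delta_r. \tag{8}
$$

The absolute coefficients of $P$ sum to at most $3^r$. Each monomial has one loss factor and one gradient factor.

Let $\lambda=n/K\le r$, and write $(N)_i$ for the falling factorial. For $N\sim\mathrm{Poisson}(y)$,

$$
\mathbb E(N)_i=y^i,\qquad \mathbb E(N)_i^2=\sum_{l=0}^i\binom il^2l!\,y^{2i-l}\le\big(y(y+i)\big)^i .
$$

Since $N_s\sim\mathrm{Poisson}(\lambda w_s)$ and $N_s^0\sim\mathrm{Poisson}(\lambda)$, the first identity shows that each monomial is estimated without bias. With $i$ current and $j$ initial factors, the estimate has norm at most $M^2(N_s)_i(N_s^0)_j/\lambda^{i+j}$. Its second moment is therefore at most $M^4(6r/\lambda)^r$.

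Sum over monomials and average over the $K$ independent groups. Together with (8) and the error $M/\sqrt n$ of the linear term, this gives

$$
\mathbb E\|\hat F-F\|\le C\delta_r+CK^{-1/2}(54r/\lambda)^{r/2}.
$$

By the hypothesis on $\delta$, the first term is at most $c_1\delta$. The second equals $\alpha$ when $\lambda=54r\,(C^2/(K\alpha^2))^{1/r}$. By the hypothesis on $K$, this $\lambda$ is at most $r$ for all $\alpha\ge c_1\delta$. Hence $n(\alpha)=O(rK^{1-1/r}\alpha^{-2/r})$. Proposition 5.1 and $\sum_j\kappa^{j/r}\le r/(1-\kappa)$ finish the proof. ∎

For the next two proofs, let $y_s=np_s$ and $\psi_s=L_sg_s$. Given $N_s\ge2$, the statistic $U_s$ has mean $\psi_s$. It is an average, over permutations, of means of $\lfloor N_s/2\rfloor$ independent terms. Its conditional variance is thus at most $3M^4/N_s$. Writing $N_sU_s-y_s\psi_s=N_s(U_s-\psi_s)+(N_s-y_s)\psi_s$, and using $\|\psi_s\|\le M^2$ when $N_s=1$, we obtain

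$$
\mathbb E\|N_sU_s-y_s\psi_s\|^2\le Cy_s. \tag{9}
$$

**Upper bound in Theorem 5.3.** Since $\mathcal D_s=\mathcal D_s^{(0)}$, the statistic $\hat L_s^0$ has mean $L_s$ and second moment at most $M^2(1+K/n)$. Given $N_s$, the summand in (6) has mean $N_s\psi_s$, so $\hat\Psi$ is unbiased. By (9) and $\Pr(N_s=1)\le y_s$, the summand has variance at most $Cy_s(1+K/n)$. Thus $\operatorname{Var}\hat\Psi\le C(1/n+K/n^2)$. Apply Proposition 5.1 with $n(\alpha)=O(\alpha^{-2}+\sqrt K/\alpha)$. ∎

**Upper bound in Theorem 5.4.** Since $\mathrm{Ch}_q(1)=1$ and $\mathrm{Ch}_q'(1)=q^2$, we have $a(0)=0$ and $a(1)=1$. So $N_s-a(N_s)$ vanishes when $N_s\le1$, and the summand in (7) has mean

$$
\big(y_s-e^{-y_s}H(y_s)\big)\psi_s .
$$

The quantity $|\mathrm{Ch}_q(1-y/(2q))|$ is at most $1$ for $0\le y\le4q$. It is at most $(y/q)^q\le e^y$ for $y>4q$. Hence $e^{-y}|H(y)|\le4/q$, and the bias of $\hat\Psi$ is at most $4M^2K/(nq)$.

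For $1\le j\le q$,

$$
\mathrm{Ch}_q^{(j)}(1)=\prod_{i=0}^{j-1}\frac{q^2-i^2}{2i+1}\le\frac{q^{2j}}{j!}.
$$

Therefore $|a(j)|\le2(q/2)^j/j!\le2e^{q/2}$, while $a(j)=0$ for $j>q$. By (9),

$$
\operatorname{Var}\hat\Psi\le C\Big(\frac1n+\frac{Ke^q}{n^2}\Big)\le C\Big(\frac1n+\frac{K^{3/2}}{n^2}\Big).
$$

The total error is $O(n^{-1/2}+K/(n\log K))$. Apply Proposition 5.1 with $n(\alpha)=O(\alpha^{-2}+K/(\alpha\log K))$. ∎

### B.5 From adaptive learners to two-sample tests

All hard instances use

$$
\Theta=[-1,1],\qquad\mathcal Z=\{-1,1\},\qquad\ell(\theta;z)=\tfrac12(\theta-z)^2,\qquad\theta^{(0)}=-1 .
$$

Given two populations $\mathcal D^0$ and $\mathcal D^1$, start at $\mathcal D^0$ and set

$$
\mathrm T(\theta;\mathcal D)=\mathcal D(\theta):=\begin{cases}|\theta|\,\mathcal D^0+(1-|\theta|)\,\mathcal D^1,&\theta\le0,\\ \mathcal D^1,&\theta\ge0 .\end{cases} \tag{10}
$$

Assumption 2.1 holds if $\mathcal D^0$ has equal groups and $\mathcal W_1(\mathcal D^0,\mathcal D^1)\le\epsilon$. Every reachable population is a mixture of the two, so Definition 3.1 needs checking only at $\mathcal D^1$.

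We specify $\mathcal D^1=\nu/\|\nu\|$ through a finite measure $\nu$. We extend $F$ to such measures by letting $p_s$ in (3) be the mass of group $s$, so that $F(\theta;\nu)=\|\nu\|F(\theta;\mathcal D^1)$.

**Lemma B.2 (Reduction).** *Let $\Pi_+$ and $\Pi_-$ be priors on $(\mathcal D^0,\nu)$ with $\|\nu\|\ge1/2$ always. Suppose that:*

*(a) Under each prior, with probability at least $0.95$, we have $\|\nu\|\le1$ and (10) belongs to $\mathcal C(\eta,\zeta)$.*

*(b) For some $\theta^\circ\in(0,1-\delta)$ and $\Delta\ge4B\delta$, the variable $F(\theta^\circ;\nu)$ has mean $\pm\Delta$ and variance at most $\Delta^2/80$ under $\Pi_\pm$.*

*(c) Draw independent Poisson samples with intensities $100n\mathcal D^0$ and $100n\nu$. Their joint laws under the two priors are within total variation distance $0.1$.*

*Then $n^\star_{\eta,\zeta}(\delta)>n$.*

*Proof.* By (a), (b) and Chebyshev's inequality, under $\Pi_\pm$ the following holds with probability at least $0.9$: the instance is in the class and $\pm F(\theta^\circ;\mathcal D^1)>2B\delta$.

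On this event, let $G(\theta)=F(\theta;\mathcal D(\theta))$. By Lemma 2.2 and $B\epsilon<\gamma$, the function $G$ is increasing and $2B$-Lipschitz. Under $\Pi_+$ it is positive on $[\theta^\circ-\delta,1]$, so first-order optimality forces $\theta^\star<\theta^\circ-\delta$. In the same way, $\theta^\star>\theta^\circ+\delta$ under $\Pi_-$. Comparing a successful learner's output with $\theta^\circ$ therefore identifies each prior with probability at least $0.9\cdot0.75=0.675$.

Now suppose the learner uses at most $n$ samples. We simulate it from the two Poisson samples, each put in random order. For a draw from $\mathcal D(\theta)$, toss a coin with the known weights in (10) and return the next unused point of the selected sample. Each Poisson sample has mean size at least $50n$, so by Chebyshev's inequality one of them runs out with probability less than $0.05$. The resulting test is correct with probability at least $0.625$ under each prior. This forces total variation distance at least $0.25$, contradicting (c). ∎

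**The gradient of a group.** A group with mass $p$ and mean $\mu$ contributes

$$
p(\theta-\mu)\big(1+\rho(1+\theta^2-2\theta\mu)\big) \tag{11}
$$

to $F$. Call a group with $\mu$ fixed at $1$ an *anchor*. Its contribution is $-p(1-\theta)(1+\rho(1-\theta)^2)$. Averaging (11) over the sign of $\mu$ gives $p\theta(1+\rho(1+\theta^2+2\mu^2))$.

Both constructions below have three properties:

- The masses have the same joint law under the two priors.
- Given the masses, the mean of each non-anchor is symmetric about zero.
- The anchors and the non-anchors each have expected total mass in $[1/5,1]$.

For $\theta\in[0,1]$, the expected contribution of the non-anchors then lies between $\theta/5$ and $(1+4\rho)\theta$. That of the anchors lies between $-(1+\rho)(1-\theta)$ and $-(1-\theta)/5$. So $\mathbb E_+F+\mathbb E_-F$ has a zero $\theta^\circ\in[c_0,1-c_0]$, where $c_0>0$ depends only on $\rho$. We take $\delta<c_0$. At this zero,

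$$
\mathbb E_\pm F(\theta^\circ;\nu)=\pm\Delta,\qquad \Delta=\rho\,\theta^\circ\,(\mathbb E_+-\mathbb E_-)\sum_sp_s\mu_s^2. \tag{12}
$$

**The priors.** Let $\sigma$ be a finitely supported signed measure with $\|\sigma\|\le1$. Define two laws $\pi_\pm$ of a pair $(w,x)$ as follows.

- With probability $1-\|\sigma\|$, take a specified default value of $w$, and $x=0$.
- Otherwise draw $w$ in proportion to $|\sigma|$. Under $\pi_\pm$, let $x$ be a uniform sign if $\pm\sigma(\{w\})>0$, and let $x=0$ if not.

The law of $w$ is the same in both cases, and

$$
\pi_+-\pi_-=\sigma\otimes\Gamma,\qquad\Gamma=\tfrac12[1]+\tfrac12[-1]-[0]. \tag{13}
$$

The measure $\Gamma$ annihilates affine functions, and $\int x^2d\Gamma=1$.

### B.6 Proof of Theorem 5.2(i)

**Construction.** For $r\le3$, set $\eta_0=\min\{\eta,\zeta\}$ and $h=1$. For $r\ge4$, set $\eta_0=\eta$ and $h=\min\{1,\zeta/\eta\}$. With $\tau=\tau_{r-2}(\eta_0)$, in all cases

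$$
\delta_{r-1}=h^2\tau,\qquad h\eta_0\le\zeta .
$$

Let $\xi=C_1\delta/\delta_{r-1}$, with $C_1$ chosen below. The hypothesis on $\delta$ ensures $\xi\le1$. Take

$$
d\sigma=\tfrac\xi3\,w\,d\omega_{r-2,\eta_0},
$$

with default value $w=1$. By Lemma B.1(c),

$$
\|\sigma\|\le\frac\xi2,\qquad\int\frac{d\sigma}w=\frac{\xi\tau}3,\qquad\int(w-1)^jd\sigma=0\quad(0\le j\le r-3). \tag{14}
$$

Arrange the groups in $\lfloor K/2\rfloor$ pairs. A leftover group is an anchor of constant mass $1/K$. For each pair, draw $(w,x)\sim\pi_\pm$ independently and assign masses and means as follows.

| (mass, mean) | First group | Second group (anchor) |
|---|---|---|
| $\mathcal D^0$ | $(1/K,\ hx/2)$ | $(1/K,\ 1)$ |
| $\nu=\mathcal D^1$ | $(w/K,\ hx/(2w))$ | $((2-w)/K,\ 1)$ |

Thus the people who join or leave the first group are evenly split between $z=-1$ and $z=1$.

**Membership in the class.** We have $\|\nu\|=1$ and $|Kp_s-1|\le\eta_0$. The distribution of a first group moves by at most $\frac h2|1/w-1|\le h\eta_0\le\zeta$. In each pair, mass at most $\eta_0/K$ moves an average distance of $2$. Hence $\mathcal W_1(\mathcal D^0,\mathcal D^1)\le\eta_0\le\epsilon$, and Lemma B.2(a) holds.

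**Separation.** By (12)–(14),

$$
\Delta=\rho\theta^\circ\Big\lfloor\frac K2\Big\rfloor\frac{h^2}{4K}\cdot\frac{\xi\tau}3\ge\frac{\rho c_0C_1\delta}{36}.
$$

Choose $C_1$ so that this is at least $4B\delta$. The pairs contribute independent terms of size $O(1/K)$ to $F$, so its variance is $O(1/K)$. The hypothesis on $K$ gives Lemma B.2(b).

**Indistinguishability.** Put $\lambda=100n/K$ and $u=w-1$. The counts of one pair that depend on $(w,x)$ are five independent Poisson variables, with means

$$
\tfrac\lambda2\big(1\pm\tfrac{hx}2\big),\qquad\tfrac\lambda2\big(1+u\pm\tfrac{hx}2\big),\qquad\lambda(1-u).
$$

Call their law $Q_{u,x}$, and let $Q_\pm$ be its mixture over $\pi_\pm$. Poisson mass functions $f_y$ satisfy $\sum f_yf_{y'}/f_{y_0}=\exp((y-y_0)(y'-y_0)/y_0)$. Multiplying over the five counts gives

$$
\sum\frac{Q_{u,x}Q_{u',x'}}{Q_{0,0}}=\exp\Big(2\lambda uu'+\frac{\lambda h^2}2xx'\Big).
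$$

The default has probability at least $1/2$, so $Q_-\ge Q_{0,0}/2$. By (13),

$$
\chi^2(Q_+\|Q_-)\le2\Big(\cosh\frac{\lambda h^2}2-1\Big)\sum_{j\ge0}\frac{(2\lambda)^j}{j!}\Big(\int u^jd\sigma\Big)^2 .
$$

By (14), the terms with $j<r-2$ vanish, and the others have $|\int u^jd\sigma|\le\xi\eta_0^j/2$. Using $\cosh y-1\le y^2e^y/2$ and $2\eta_0^2\le1/2$, we get

$$
\chi^2(Q_+\|Q_-)\le\xi^2h^4\lambda^2e^\lambda\,\frac{(2\lambda\eta_0^2)^{r-2}}{(r-2)!},
$$

where $0^0=1$. Since $\tau\ge(\eta_0/2)^{r-2}$, we have $\xi h^2\eta_0^{r-2}\le2^{r-2}C_1\delta$. Also $(r-2)!\ge r^{-2}(r/e)^r$. For $\lambda\le r$ it follows that

$$
\chi^2(Q_+\|Q_-)\le\delta^2(C\lambda/r)^r .
$$

Take $\lambda=c\,r\,(K\delta^2)^{-1/r}\le r$, with $c$ small enough that this bound is at most $0.01/K$. The pairs are independent, so the full $\chi^2$-divergence is at most $e^{0.01}-1$. The total variation distance is then below $0.1$. Lemma B.2 gives

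$$
n^\star_{\eta,\zeta}(\delta)>\frac{K\lambda}{100}=\frac c{100}\,r\,K^{1-1/r}\delta^{-2/r}.\qquad∎
$$

### B.7 Lower bounds in Theorems 5.3 and 5.4

**The term $\delta^{-2}$.** Take a static population in which all groups have the same mean $\mu\in\{-2\delta,2\delta\}$. By (11), $\theta^\star=\mu$. Each sample has Kullback–Leibler divergence $O(\delta^2)$ between the two cases. Pinsker's inequality gives $n^\star_{0,0}(\delta)=\Omega(\delta^{-2})$.

**Theorem 5.3.** If $K\ge C^2/\delta^2$, Theorem 5.2(i) with $r=2$ and $\eta=\zeta=0$ gives $\Omega(\sqrt K/\delta)$. Otherwise $\sqrt K/\delta=O(\delta^{-2})$. ∎

**Theorem 5.4.** It remains to prove the bound $\Omega(K/(\delta\log K))$. Let $q=\lceil\log_2(10K)\rceil$ and $\eta_0=1-q^{-2}$. Since $1/\eta_0\le\cosh(2/q)$, we have $\tau_q(\eta_0)\ge1/\cosh2>1/4$. Following the change of measure of Wu and Yang (2016), take

$$
d\sigma=\frac{d\omega_{q,\eta_0}}{q^2w},
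$$

with default value $w=0$. The support of $\sigma$ lies in $[q^{-2},2]$, so $\|\sigma\|\le1$. Lemma B.1(c) gives

$$
\mathbb E_\pm[q^2w]=1,\qquad\int q^2w\,d\sigma>\frac14,\qquad\int w^jd\sigma=0\quad(2\le j\le q). \tag{15}
$$

*Construction.* The population $\mathcal D^0$ is deterministic and has equal groups. Of these, $\lceil K/2\rceil$ are anchors and the rest have mean $0$. Mark $k=\lfloor\epsilon K/3\rfloor$ non-anchors, and let $\xi=C_1\delta\le0.05$. In $\nu$, each marked group independently draws $(w,x)\sim\pi_\pm$ and receives mass $\xi q^2w/K$ and mean $x$. The other groups are unchanged.

*Membership.* Always $\|\nu\|\ge1-k/K\ge1/2$. By (15) and Markov's inequality, the marked mass is at most $k/K$ with probability at least $0.95$. In that case $\|\nu\|\le1$, and $\mathcal D^1\ge\mathcal D^0$ outside the marked groups. The total variation distance between the populations is then at most $k/K$. Since the sample space has diameter $3$, we get $\mathcal W_1(\mathcal D^0,\mathcal D^1)\le3k/K\le\epsilon$.

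*Separation.* By (12) and (15), $\Delta\ge\rho c_0k\xi/(4K)$, which is at least $4B\delta$ for large $C_1$. A marked group contributes at most a constant times its mass to $F$, and $\mathbb E(q^2w)^2\le2q^2$. Hence $\operatorname{Var}F/\Delta^2=O(q^2/k)$, which is at most $1/80$ for $K\ge C$.

*Indistinguishability.* Only the marked groups of $\nu$ carry information. Put $\lambda=100n\xi q^2/K$. A marked group shows $i$ samples at $1$ and $j$ samples at $-1$ with probability

$$
\sum_{l\ge0}\frac{(-\lambda w)^l}{l!}\cdot\frac{(\lambda w/2)^{i+j}(1+x)^i(1-x)^j}{i!\,j!}.
$$

Integrate against $\sigma\otimes\Gamma$. Terms with $i+j\le1$ vanish because they are affine in $x$. The other terms with $i+j+l\le q$ vanish by (15). For fixed $(w,x)$, the absolute values of all terms with $i+j+l=t$ sum to $(2\lambda w)^t/t!$. Since $w\le2$ and $\|\sigma\otimes\Gamma\|\le2$, the total variation distance for one group is at most

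$$
\sum_{t>q}\frac{(4\lambda)^t}{t!}\le2^{-q}\qquad\text{when }\lambda\le\frac q{8e}.
$$

Over all marked groups it is at most $K2^{-q}\le0.1$. Lemma B.2 therefore applies with $n=K/(800e\,\xi q)=\Omega(K/(\delta\log K))$. ∎

### B.8 Proof of Proposition 4.1

Use the loss of App. B.5 and a static population in which every group has mean $1/2$. Then $\theta^\star=1/2$. Let $\hat{\mathcal D}$ be the empirical population of $n$ samples, with group counts $N_s$ and means $\hat\mu_s$. By (11), an observed group contributes

$$
\frac{N_s}n\Big[\big(1+\tfrac34\rho\big)\big(\tfrac12-\hat\mu_s\big)+\rho\big(\tfrac12-\hat\mu_s\big)^2\Big]
$$

to $F(1/2;\hat{\mathcal D})$. Given $N_s\ge1$, this has mean $3\rho/(4n)$. The expected number of observed groups is at least $K(1-e^{-n/K})\ge\frac12\min\{n,K\}$. Hence

$$
\mathbb EF(1/2;\hat{\mathcal D})\ge\tfrac38\rho\min\{1,K/n\}.
$$

Replacing one sample moves $\hat{\mathcal D}$ by at most $3/n$ in $\mathcal W_1$. By Lemma 2.2 and the Efron–Stein inequality, the variance of $F(1/2;\hat{\mathcal D})$ is $O(1/n)$.

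The hypotheses give $C\le n\le cK/\delta\le cK^2$. With suitable constants, the mean therefore exceeds any prescribed multiple of $\delta+n^{-1/2}$. By Chebyshev's inequality, $F(1/2;\hat{\mathcal D})>B\delta$ with probability at least $0.9$. On that event $F(\cdot;\hat{\mathcal D})$ is positive on $[1/2-\delta,1]$, so the empirical minimizer lies below $\theta^\star-\delta$. ∎
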